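# Descending to a Stationary Point of a Polynomial on a Sphere Can Take Nearly as Many Evaluations as Interpolating It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homogeneous polynomial of degree $d$ in $n$ variables is determined by $O(n^d)$ of its values. Derivative-free methods on a sphere aim to reach a local solution with far fewer. We prove that, in the worst case, they can save only logarithmic factors. Fix $d\ge3$, and let $\varepsilon$ be a suitable inverse polynomial in $n$. Every randomized algorithm that finds an $\varepsilon$-stationary point no worse than a given starting point needs $n^d/(\log n)^{O(1)}$ function values, even if arbitrary exact linear measurements may be used instead. Hence, up to logarithmic factors, $n^{d-k}$ calls to an oracle for derivatives of order at most $k<d$ are necessary and sufficient. For even $d$, the bound persists when a Łojasiewicz inequality with exponent $1/2$ and a polynomially bounded constant holds on the whole initial level set. The proof hides in the polynomial a descending path with almost as many steps as there are coefficients.

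**AMS subject classifications:** 90C56, 90C60, 68Q17, 15A69

**Key words:** Derivative-free optimization, spherical optimization, oracle complexity, Łojasiewicz property, Z-eigenvector, local search.

## 1 Introduction

We study the cost of finding a local solution of

$$\min f(x)\qquad\text{s.t. } x\in\mathcal S^{n-1}, \tag{1.1}$$

where $f$ is an unknown form (homogeneous polynomial) of fixed degree $d$, with $|f|\le1$ on the unit sphere $\mathcal S^{n-1}$. Write $\operatorname{grad}f(x)=(I-xx^T)\nabla f(x)$. Given a starting point $x_0$, we call $x\in\mathcal S^{n-1}$ an *$\varepsilon$-solution* if

$$f(x)\le f(x_0)\qquad\text{and}\qquad\|\operatorname{grad}f(x)\|\le\varepsilon. \tag{1.2}$$

This is the standard guarantee of a descent method. The stationary points of (1.1) are the Z-eigenvectors of a symmetric tensor [17]. They arise in rank-one approximation and in hypergraph partitioning.

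Chen, Xi and Zhang [8] designed a derivative-free trust region method on the sphere and proved convergence rates under the Łojasiewicz property, the best being R-linear for exponent $1/2$. They solved a quartic problem in about 1,000 variables with 5,164 evaluations, whereas a general quartic of that size has more than $10^{10}$ coefficients. Can any method guarantee a comparable saving over interpolation? Gradient descent can be implemented with $O(n/\varepsilon^2)$ function values, so the question concerns accurate solutions. One might hope that $n^2$ times a power of $\log(1/\varepsilon)$ values suffice for every fixed degree, at least under a good Łojasiewicz inequality.

Earlier lower bounds fall into three groups. The first treats general smooth functions, in high dimension [6, 20, 21] or in fixed dimension [5, 11, 19, 23]. These constructions use flat regions or local modifications, which are unavailable for polynomials. The second group treats polynomials through eigenvalue and planted recovery problems. It includes matrix-vector bounds [4, 18], tradeoffs between measurements and rounds [12], and Khoury's recent tight bound for cubic tensor PCA [13]. The bounds in [4, 13, 18] are at most of order $n$ gradient calls. The third group treats local search on graphs [1, 2, 3, 22]. We know of no earlier lower bound for local minimization of polynomials of fixed degree that grows faster than $n$ gradient calls.

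We prove the following results. For every fixed $d\ge3$ there is a constant $C$ such that, for large $n$ and $\varepsilon\le n^{-C}$, finding an $\varepsilon$-solution with probability $1/2$ requires

$$n^d/(\log n)^{6d+20}$$

function values in the worst case (Theorem 4.2). Interpolation matches this up to the logarithmic factor, and we obtain matching bounds for derivatives of every order $k<d$ (Corollary 4.1). For quartics the costs are, up to logarithms, $n^4$ values, $n^3$ gradients or $n^2$ Hessians. For even $d$, the hard instances also satisfy

$$f(x)-\min_{\mathcal S^{n-1}}f\le n^{C}\|\operatorname{grad}f(x)\|^2\qquad\text{whenever } f(x)\le f(x_0) \tag{1.3}$$

(Theorem 4.1). Thus every stationary point that a descent method can approach is a global minimizer with Łojasiewicz exponent $1/2$.

There are two obstacles. First, if the coefficients store one value for each vertex of a sparse graph, then random sampling followed by descent [2] finds a local minimum in about $n^{d/2}$ queries. We therefore use a much larger graph and store only a path in it, as a sum of nearly orthogonal rank-one tensors. Second, an exact value of a polynomial can reveal information about the entire path. We mask the path with Gaussian noise and cancel the noise along the path, so that it creates no new stationary points in the level set. The main step shows that, even with this correction made public, one measurement advances the algorithm by only polylogarithmically many steps.

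Several ingredients are borrowed. Hidden random paths go back to Aldous [2], and the use of a clock follows Zhang [22]. The storage scheme is inspired by Bloomier filters and oblivious key-value stores [7, 10], and it uses small-bias sets [14]. Comparing an adaptive experiment with one from which the signal is removed is standard [13, 18]. Encoding a circuit in a polynomial is familiar from [9], and reducing a problem to a cubic on a sphere from [15].

Section 2 turns a descending path in a cube into a form on the sphere. Section 3 constructs the random path and the coefficients. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Geometry of a valley

Until Section 4.3, the degree $d\ge4$ is even. Constants, including those in $O(\cdot)$, depend only on $d$, and $n$ is sufficiently large. For an integer $\lambda$ put

$$\nu=2^\lambda,\quad N=\nu^d,\quad \ell=9d^2\lambda^2,\quad r=d\lambda+2\ell,\quad \eta=N^{-2},\quad K=N^8,$$

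and take the largest $\lambda$ with $3d\nu r\le n$. Then

$$\lambda=\Theta(\log n),\qquad r=O(\lambda^2),\qquad n\le N\le n^d,\qquad N=\Omega(n^d/\lambda^{2d}). \tag{2.1}$$

**Definition 2.1.** *Distinct vertices $v_1,\dots,v_M\in\{-1,1\}^r$ form an induced path if $v_i$ and $v_j$ differ in exactly one coordinate precisely when $|i-j|=1$. A multilinear polynomial $p$ on $\mathbb R^r$ is a valley along this path if*

$$p(v_1)\le-\eta/2,\qquad p(v_{i+1})\le p(v_i)-\eta/2\quad(i<M),\qquad p(v_M)\ge-2/N,$$

*and $1/2\le p(v)\le2$ at every other vertex.*

The formula $p(y)=\sum_vp(v)\prod_i(1+v_iy_i)/2$ gives

$$|p(y)|\le2\prod_i\max\{1,|y_i|\}. \tag{2.2}$$

It also shows that the first and second partial derivatives of a valley are bounded by $2$ on $[-1,1]^r$.

### 2.1 A barrier for the cube

Let $p$ be a valley. Define $\vartheta>0$ by $8K\vartheta^{2K-1}=\eta/20$, and set

$$H(y)=p(y)+4\sum_{i=1}^ry_i^{2K},\qquad \mathcal N=\{y:\ \vartheta\le y_i(v_M)_i\le1\text{ for all }i\}.$$

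Since $K=\eta^{-4}$, we have $1-\vartheta\le\log(160K/\eta)/(2K-1)\le\eta^2$.

**Lemma 2.1.** *The following statements hold.*

(a) *$H((1-\eta^2)v_1)\le-\eta/4$.*

(b) *$H(y)\ge2\|y\|_\infty^{2K}$ if $\|y\|_\infty>1$.*

(c) *$\nabla^2H\succeq I$ on $\mathcal N$.*

(d) *If $y\in[-1,1]^r$, $H(y)\le\eta$ and $\|\nabla H(y)\|\le\eta/20$, then $y\in\mathcal N$.*

*Proof.* The value in (a) is at most $-\eta/2+2r\eta^2+4r\exp(-2\eta^{-2})$. Part (b) follows from (2.2) and $r\le2K$. On $\mathcal N$, the barrier has Hessian at least $(2K-1)\eta I/20$, while $\|\nabla^2p\|\le2r$. This gives (c).

For (d), let $v=\operatorname{sign}y$, with ties broken arbitrarily, and put $\pi_i=(1-|y_i|)/2\le1/2$. Obtain a random vertex $V$ by flipping each coordinate $i$ of $v$ independently with probability $\pi_i$. Then $p(y)=\mathbb E\,p(V)$. Let $D_i$ be the derivative of this expectation with respect to $\pi_i$. The gradient hypothesis gives

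$$\big|8K|y_i|^{2K-1}-D_i/2\big|\le\eta/20.$$

Consequently,

$$D_i\ge-\eta/10,\qquad\text{and}\qquad D_i\ge\eta/4\ \Longrightarrow\ |y_i|\ge\vartheta,\ \ \pi_i\le\eta^2. \tag{2.3}$$

Since $p(y)\le\eta$, the vertex $V$ is off the path with probability at most $6/N$. An induced path contains no four-cycle, so every square face of the cube has a corner off the path. Conditioning on all coordinates except $i\ne k$ gives $\pi_i\pi_k\le6/N$. Hence all $\pi_i$ except the largest are at most $\sqrt{6/N}$. It follows that $\mathbb P(V=v)\ge1/2-o(1)$, so $v$ is on the path.

Write $v^i$ for $v$ with coordinate $i$ flipped, and suppose that $v^i$ is off the path. If coordinate $i$ of $V$ is forced to be flipped, the mean of $p(V)$ is at least $1/4-o(1)$. If it is forced not to be flipped, the mean is at most $24/N$. Thus $D_i\ge1/4-o(1)$, and $\pi_i\le\eta^2$ by (2.3).

At most two coordinates remain: the coordinate $a$ leading to the predecessor of $v$, and the coordinate $b$ leading to its successor. If $a$ exists, then

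$$D_a=(1-\pi_b)\big(p(v^a)-p(v)\big)+\pi_b\big(p(v^{ab})-p(v^b)\big)+O(r\eta^2),$$

where we set $\pi_b=0$ if $b$ does not exist. The vertex $v^{ab}$ is off the path, so $D_a\ge\eta/2-o(\eta)$ and $\pi_a\le\eta^2$. If $b$ existed, we would now have

$$D_b=p(v^b)-p(v)+O(r\eta^2)\le-\eta/2+o(\eta),$$

contrary to (2.3). Therefore $v=v_M$ and $D_i\ge\eta/4$ for all $i$. By (2.3), $y\in\mathcal N$. □

### 2.2 A chart on the sphere

Fix a set $\mathcal M$ of at most $(2d+1)\nu$ multilinear monomials in $y$, including $1$. An *expansion* of $p$ expresses it as a linear combination of products of $d$ members of $\mathcal M$. We call the expansion *bounded* if the absolute values of its coefficients sum to at most $4N$.

**Theorem 2.1.** *There are a number $\gamma=n^{-C}$, an affine map from expansion coefficients to forms $f$ of degree $d$ on $\mathbb R^n$, and maps $x_0:\{-1,1\}^r\to\mathcal S^{n-1}$ and $\hat v:\mathcal S^{n-1}\to\{-1,1\}^r$ with the following property. For every bounded expansion of a valley along $v_1,\dots,v_M$, and every $x\in\mathcal S^{n-1}$:*

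(a) *$|f(x)|\le1$ and $f(x_0(v_1))\le-\gamma$;*

(b) *if $f(x)\le0$ and $\|\operatorname{grad}f(x)\|\le\gamma$, then $\hat v(x)=v_M$;*

(c) *if $f(x)\le0$, then $f(x)-\min_{\mathcal S^{n-1}}f\le\gamma^{-1}\|\operatorname{grad}f(x)\|^2$.*

*Proof.* **Step 1: The form.** Choose a multiplication circuit with variables $\xi_1,\dots,\xi_{n-2}$, in which $\xi_j=y_j$ for $j\le r$ and

$$\xi_j=\xi_{j'}\xi_{j''},\qquad j',j''<j,\quad j>r. \tag{2.4}$$

It computes every nonconstant member of $\mathcal M$ and, by repeated squaring, every $y_i^K$. This takes at most $r+(2d+1)\nu r+r\log_2K\le n-2$ variables. Any remaining variables compute $y_1^2$. All monomials in the circuit have degree at most $K$.

In the expansion of $p$ and in the barrier $4\sum_i(y_i^K)^2$, replace these monomials by their circuit variables. The result is a polynomial $P(\xi)$ of degree at most $d$ that equals $H(y)$ under (2.4). The absolute values of its coefficients sum to at most $5N$.

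Write $x=(\tau,\tau',\bar x)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ and $\xi=N\bar x/\tau$. The residuals

$$e_0=2\tau^2-\|x\|^2,\qquad e_j=\tau^2(\xi_j-\xi_{j'}\xi_{j''})\quad(j>r)$$

are quadratic forms in $x$. Hence, for $0<\kappa\le1$,

$$F(x)=\|x\|^{d-4}\|e\|^2+\kappa\tau^dP(\xi)$$

is a form of degree $d$. It is invariant under $x\mapsto-x$ and $\tau'\mapsto-\tau'$, so we may assume $\tau,\tau'\ge0$. Let $y=(\xi_1,\dots,\xi_r)$ and $\hat v(x)=\operatorname{sign}y$, with a fixed value when $\tau=0$. The map $\hat v$ has the same symmetries.

**Step 2: The chart.** We use $(y,e)$ as coordinates on the sphere. Define

$$\tau^2=\frac{1+e_0}2,\qquad \xi_j=\xi_{j'}\xi_{j''}+\frac{e_j}{\tau^2},\qquad G(y,e)=\tau^dP(\xi).$$

Then $G(y,0)=c_dH(y)$, where $c_d=2^{-d/2}$.

Let $t\ge1$, and let $y,e$ be complex with $\|y\|_\infty\le t$ and $\|e\|_\infty\le1/(4K)$. Then $|e_j/\tau^2|\le1/K$. By induction along the circuit, a variable that represents a monomial of degree $k$ satisfies

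$$|\xi_j|\le t^k(1+1/K)^{2k-1}\le9t^k. \tag{2.5}$$

Every term of $P$ represents a monomial of degree at most $2K$. So $G$ is holomorphic on this polydisc and bounded there by $9^d\cdot5Nt^{2K}$.

On the real set $\Omega=[-1,1]^r\times\{\|e\|\le1/(8K)\}$, (2.5) gives $\|\xi\|/N=o(1)$. Thus

$$\Psi(y,e)=\Big(\tau,\ \sqrt{1-\tau^2-\tau^2\|\xi\|^2/N^2},\ \tau\xi/N\Big)$$

is a smooth map into the sphere, with second coordinate at least $1/2$.

Cauchy's estimates now give a number $B=N^{O(1)}$, independent of $p$ and $\kappa$, such that

$$|G(y,e)-c_dH(y)|\le B\max\{1,\|y\|_\infty\}^{2K}\|e\|\qquad\text{for }\|e\|\le1/(8K). \tag{2.6}$$

Applied with $t=1+1/K$, they also let us assume that $D\Psi$ and the derivatives of $G$ of order at most three have operator norm at most $B$ on $\Omega$. Enlarge $B$ so that $B\ge8K$ and so that $|F|$ and $|\tau^dP(\xi)|$ are at most $B$ on the sphere. Set

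$$\kappa=\eta^4/B^3,\qquad f=F/B,\qquad x_0(v)=\Psi((1-\eta^2)v,0).$$

The form $f$ is affine in the expansion coefficients. Lemma 2.1(a) gives $f(x_0(v_1))\le-\kappa c_d\eta/(4B)$. This proves (a) for large $C$.

**Step 3: The level set.** Suppose $F(x)\le0$. Then $\|e\|\le\sqrt{\kappa B}=\eta^2/B$, so $\tau>0$, and $G(y,e)\le0$. By (2.6) and Lemma 2.1(b), we must have $\|y\|_\infty\le1$. Therefore $x=\Psi(y,e)$ with $(y,e)\in\Omega$. The function

$$\Phi=F\circ\Psi=\|e\|^2+\kappa G$$

satisfies $\|\nabla\Phi\|\le B^2\|\operatorname{grad}f\|$.

If in addition $\|\nabla\Phi\|\le\kappa\eta^2$, then $c_dH(y)\le\eta^2$ and $c_d\|\nabla H(y)\|\le2\eta^2$. Lemma 2.1(d) gives $y\in\mathcal N$. This proves (b).

**Step 4: The Łojasiewicz inequality.** Consider the convex set $\mathcal N'=\mathcal N\times\{\|e\|\le\eta^2/B\}$. By Lemma 2.1(c), the second derivative of $\Phi$ on $\mathcal N'$ in a direction $(\alpha,\beta)$ is at least

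$$2\|\beta\|^2+\kappa\big[(c_d-\eta^2)\|\alpha\|^2-2B\|\alpha\|\|\beta\|-B\|\beta\|^2\big]\ \ge\ \frac{\kappa c_d}2\big(\|\alpha\|^2+\|\beta\|^2\big).$$

Here we used $2B\|\alpha\|\|\beta\|\le c_d\|\alpha\|^2/4+4B^2\|\beta\|^2/c_d$ and $\kappa B^2=o(1)$.

By Step 3, a global minimizer of $F$ on the sphere has its coordinates in $\mathcal N'$. Now let $F(x)\le0$. If $\|\nabla\Phi\|\le\kappa\eta^2$, the coordinates of $x$ also lie in $\mathcal N'$, and strong convexity gives

$$F(x)-\min F\le\|\nabla\Phi\|^2/(\kappa c_d).$$

Otherwise,

$$F(x)-\min F\le\kappa B\le B\|\nabla\Phi\|^2/(\kappa\eta^4).$$

All factors are polynomially bounded in $n$, which proves (c). □

## 3 A random objective function

We now construct a random valley of length close to $N$. The remaining parameters are

$$q=4d\lambda,\quad L=\Big\lfloor\frac N{2\ell\lambda^{d+16}}\Big\rfloor,\quad M=2\ell L,\quad \sigma=\lambda^{-2},\quad\delta=\lambda^{-5},\quad\delta_0=\lambda^{-6},\quad\omega=N^{-3}.$$

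### 3.1 Tensor features

Split $y\in\mathbb R^r$ into $d$ blocks $y^{(1)},\dots,y^{(d)}$. Each block consists of $\lambda$ *clock bits* and $\ell/d$ pairs of *key bits*. Call a random vertex *standard* if its clock bits and the product of the two bits in each pair are deterministic, while the first bits of the $\ell$ pairs are independent and uniform.

For a set $S$ of positions in a block, let $\chi_S$ be the product of the coordinates in $S$. Given sets $S_1,\dots,S_\nu$, define the rank-one tensor

$$a(y)=N^{-1/2}\Big(\prod_{i=1}^d\chi_{S_{\alpha_i}}(y^{(i)})\Big)_{\alpha\in\{1,\dots,\nu\}^d}\in\mathbb R^N.$$

Its entries are multilinear in $y$, and $\|a(v)\|=1$ at every vertex.

**Lemma 3.1.** *The sets can be chosen so that $|\langle a(v),a(v')\rangle|\le\nu^{-1/3}$ for all distinct vertices, and so that every standard vertex $V$ satisfies $\mathbb E\,a(V)=0$, $\mathbb E\,a(V)a(V)^T=I/N$ and*

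$$\mathbb P\Big(\|\Pi a(V)\|>2(2q)^{d/2}\sqrt{\operatorname{rank}\Pi/N}\Big)\le N^{-8} \tag{3.1}$$

*for every fixed orthogonal projector $\Pi$.*

*Proof.* Choose the sets independently and uniformly. For a sign vector $u\ne\mathbf 1$ of block length, the numbers $\chi_{S_\alpha}(u)$ are independent uniform signs. By Hoeffding's inequality, with probability at least $1-2^{r+1}\exp(-\nu^{1/3}/2)$ their average has absolute value at most $\nu^{-1/3}$ for all such $u$. The inner product $\langle a(v),a(v')\rangle$ factors over the blocks, and a block in which $v$ and $v'$ differ contributes such an average. This gives the first claim.

Let $S'_\alpha\in\mathbb F_2^{\ell/d}$ record the pairs that meet $S_\alpha$ in exactly one position. These vectors are independent and uniform. Any $2q$ of them are linearly independent, except with probability at most $\nu^{2q}2^{-\ell/d}=2^{-d\lambda^2}$. Fix sets with both properties.

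For standard $V$, the signs $\chi_{S_\alpha}(V^{(i)})$ are then uniform and $2q$-wise independent within each block, and the blocks are independent. This gives the first two moments. It also shows that, for a unit vector $c$, the $2q$-th moment of $\langle c,a(V)\rangle$ is the same as for fully independent signs.

Bonami's inequality [16, Theorem 9.21] states that a polynomial $Q$ of degree at most $d$ in independent uniform signs satisfies $\|Q\|_{L^{2q}}\le(2q-1)^{d/2}\|Q\|_{L^2}$. Apply it to an orthonormal basis of the range of $\Pi$, and use the triangle inequality in $L^q$. We obtain

$$\big(\mathbb E\|\Pi a(V)\|^{2q}\big)^{1/q}\le(2q)^d\operatorname{rank}\Pi/N.$$

Markov's inequality gives (3.1), because $2^{-2q}=N^{-8}$. □

### 3.2 A random path

Let $s_1,\dots,s_{\ell L}$ be the initial part of a fixed Gray code on the $d\lambda$ clock bits. These clock values are distinct, and consecutive ones differ in one bit.

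Choose a key $u_0$ with uniform first bits and with the two bits of each pair equal. For $t=1,\dots,\ell L$, obtain $u_t$ from $u_{t-1}$ by flipping one of the two bits of pair $t$ (modulo $\ell$), selected by a fair coin. Set

$$v_{2t-1}=(s_t,u_{t-1}),\qquad v_{2t}=(s_t,u_t).$$

The *label* of a vertex consists of its clock value and the product of all its key bits. That product equals $(-1)^t$ for $u_t$. Hence the labels of $v_1,\dots,v_M$ are deterministic and distinct.

Divide the path into $L$ consecutive *segments* of $2\ell$ vertices. Let $U_j$ be the vector of first bits of $u_{j\ell}$. Then $U_0,\dots,U_L$ are independent and uniform, segment $j$ depends only on $(U_{j-1},U_j)$, and every $v_i$ is standard.

**Lemma 3.2.** *Let $\mathcal G$ be the event that the path is induced and that*

$$\Big|\sum_{i:\,v_i\ne v}\langle a(v_i),a(v)\rangle\Big|\le\delta_0\qquad\text{for every vertex }v. \tag{3.2}$$

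*Then $\mathbb P(\mathcal G)=1-o(1)$.*

*Proof.* If $0<t'-t<\ell$, then $u_t\ne u_{t'}$. If $t'-t\ge\ell$, the first bits of $u_{t'}$ are uniform given $u_t$. Thus all keys are distinct, except with probability at most $N^22^{-\ell}$. Adjacent vertices share either their clock value or their key, so distinct keys make the path induced.

Fix $v$, and let $Z_j$ be the contribution of segment $j$ to the sum in (3.2). Lemma 3.1 gives

$$|Z_j|\le2\ell\nu^{-1/3},\qquad\mathbb EZ_j^2\le4\ell^2/N,\qquad|\mathbb EZ_j|\le2\ell\,2^{-\ell}.$$

The variables with even $j$ are independent, as are those with odd $j$. Apply Bernstein's inequality to both families. Except with probability $4\exp(-r)$,

$$\Big|\sum_jZ_j\Big|=O\big(\sqrt{\ell rM/N}+\ell r\nu^{-1/3}+M2^{-\ell}\big)=o(\delta_0).$$

A union bound over the $2^r$ vertices finishes the proof. □

### 3.3 Interpolation along the path

Let $e_i$ now denote the standard basis vectors of $\mathbb R^M$, and let $g$ be a standard Gaussian vector in $\mathbb R^{N+M}$, independent of the path. Define

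$$\tilde a_i=(a(v_i),\omega e_i),\qquad X=\sum_{i=1}^M\tilde a_i+\sigma g,\qquad z_i=\langle\tilde a_i,X\rangle. \tag{3.3}$$

Let $Y$ consist of the first $N$ coordinates of $X$. The small extra coordinates $\omega e_i$ will be needed in Lemma 4.2.

Let $Q_z$ be the multilinear polynomial that equals $z_i-1-i\eta$ at every vertex with the label of $v_i$, and zero at vertices with any other label. Our candidate valley is

$$p(y)=1-\langle Y,a(y)\rangle+Q_z(y). \tag{3.4}$$

The polynomial $Q_z$ is a combination of $2N$ monomials: the clock monomials, with or without the product of all key bits. Let $\mathcal M$ consist of the $\chi_{S_\alpha}(y^{(i)})$, all clock monomials within each block, and the clock monomials of the first block multiplied by all key bits. Then $|\mathcal M|\le(2d+1)\nu$, and (3.4) gives an expansion of $p$. Since the labels are deterministic, its coefficients are a fixed affine function of $(Y,z)$.

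**Lemma 3.3.** *With probability $1-o(1)$, $p$ is a valley along $v_1,\dots,v_M$ and its expansion is bounded.*

*Proof.* Suppose that $\mathcal G$ holds. With probability $1-o(1)$, all the numbers $\langle g,(a(v),0)\rangle$ and $g_{N+i}$ have absolute value at most $2\sqrt r$, and $\|Y\|\le N$. Since $\sigma\sqrt r=o(1)$, we then have, uniformly,

$$\langle Y,a(v)\rangle=\mathbf 1\{v\text{ is on the path}\}+o(1),\qquad z_i-\langle Y,a(v_i)\rangle=\omega^2+\omega\sigma g_{N+i}=o(\eta).$$

Thus $Q_z=o(1)$ at every vertex, $p(v_i)=-i\eta+o(\eta)$, and $p(v)=1+o(1)$ off the path. As $M\eta\le1/N$, this is a valley. Each coefficient of $Q_z$ is a signed average of its vertex values. So the absolute values of the expansion coefficients sum to at most $1+\|Y\|+2N\le4N$. □

## 4 Complexity analysis

A *measurement* returns the exact value of a chosen linear functional of $f$. Function values and individual partial derivatives are examples. An algorithm receives $x_0$ and chooses its measurements adaptively, by measurable rules that may use random numbers. Computation is free.

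### 4.1 Progress along the path

We first compare two Gaussian experiments. In the next lemma, $\sigma\in(0,1]$ and $\delta>0$ are arbitrary.

**Lemma 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $A$ be a matrix with $k$ columns and $b$ a vector such that*

$$\|A^TA-I\|\le\delta,\qquad\|A^T(b+A\mathbf 1)-\mathbf 1\|_\infty\le\delta,\qquad k\delta/\sigma\le c_0.$$

*For independent standard Gaussian vectors $g,g'$, consider the experiments*

$$\mathbb P:\ \ X=b+A\mathbf 1+\sigma g,\ \ z=A^TX;\qquad\qquad\mathbb P_0:\ \ X=b+\sigma g,\ \ z=\mathbf 1+\sigma g'.$$

*A deterministic procedure observes $z$ and then makes a bounded number of adaptive measurements $\langle w_s,X\rangle$. Let $E$ be an event determined by these observations, on which*

$$\|A^Tw\|\le2\delta\|w\|\qquad\text{for all }w\in\operatorname{span}\{w_s\}. \tag{4.1}$$

*Then $\mathbb P(E)\le5\sqrt{\mathbb P_0(E)}+\exp(-k/2)$.*

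*Proof.* Stop the procedure before any measurement that would violate (4.1). This does not affect $E$. Put $\Gamma=A^TA$ and $R=I-A\Gamma^{-1}A^T$. By (4.1), $\|Rw\|\ge\|w\|/2$ on the measured span. By Gram–Schmidt orthogonalization, discarding redundant measurements, we may assume that the vectors $Rw_s$ are orthonormal.

Fix $z$ with $\|z-\mathbf 1\|\le4\sigma\sqrt k$. In the second experiment, also fix the value $\psi$ of $A^Tg$, with $\|\psi\|\le2\sqrt k$. Such values have probability at least $1/2$. Both conditional laws of $X$ are Gaussian with covariance $\sigma^2R$. Their means differ by $A\varphi$, where

$$\varphi=\Gamma^{-1}(z-A^Tb-\sigma\psi).$$

The hypotheses give $\|A^Tb\|\le2\delta\sqrt k$, so $\|\varphi\|\le8\sqrt k$.

Given the past, the $s$-th answer has variance $\sigma^2$ under both laws, and its means differ by $\sigma\beta_s$, where $\beta_s=\langle w_s,A\varphi\rangle/\sigma$. The vector $w=\sum_s\beta_sw_s$ has $\|w\|\le2\|\beta\|$. By (4.1),

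$$\sigma\|\beta\|^2=\langle w,A\varphi\rangle\le32\delta\sqrt k\,\|\beta\|,$$

so $\|\beta\|\le1$ when $c_0$ is small.

The likelihood ratio of the answers is $\Lambda=\exp\sum_s(\beta_s\zeta_s-\beta_s^2/2)$, where the $\zeta_s$ are conditionally standard normal under the second law. Since $\beta_s$ is determined by the past, $\exp\sum_s(2\beta_s\zeta_s-2\beta_s^2)$ has mean one. Hence $\Lambda^2$ has mean at most $\exp(1)<3$. Cauchy–Schwarz, followed by averaging over $\psi$, gives

$$\mathbb P(E\mid z)^2\le6\,\mathbb P_0(E\mid z). \tag{4.2}$$

Finally, $(z-\mathbf 1)/\sigma$ has law $N(\mu,\Gamma)$ under $\mathbb P$, where $\|\mu\|\le\delta\sqrt k/\sigma$, and law $N(0,I)$ under $\mathbb P_0$. Under $\mathbb P$, it leaves the ball of radius $4\sqrt k$ with probability at most $\exp(-k/2)$. On this ball, the logarithm of the ratio of the two densities is

$$O\big(k\delta+\sqrt k\|\mu\|+\|\mu\|^2\big)=O(c_0).$$

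The ratio is therefore at most $2$ for small $c_0$. Integrating the square root of (4.2) proves the claim, since $2\sqrt6<5$. □

We return to (3.3). Consider a deterministic procedure that receives $v_1$ and all of $z$, makes

$$m=\lfloor L/(2h)\rfloor,\qquad h=3d\lambda,$$

adaptive measurements $\langle c_t,Y\rangle$, and names a vertex $\hat v$. Put $c_{m+1}=a(\hat v)$, and let

$$\mathcal C_t=\operatorname{span}\{(c_1,0),\dots,(c_t,0)\}\subset\mathbb R^{N+M}.$$

This space is determined by $v_1$, $z$ and the first $t-1$ answers.

Let $A_j$ be the matrix whose columns are the $\tilde a_i$ of segment $j$, and let $J(j)=\{j-1,j,j+1\}\cap\{1,\dots,L\}$. By Lemma 3.1, the matrix $A$ formed from the segments in $J(j)$ satisfies

$$\|A^TA-I\|\le6\ell\nu^{-1/3}+\omega^2\le\delta_0. \tag{4.3}$$

For a set $J$ of segments, let $W_t(J)$ be the span of $\mathcal C_t$ and the columns of all $A_i$ with $i\notin J$. We measure the exposure of segment $j$ in two ways:

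$$\alpha_j(t)=\max_{w\in W_t(\{j\}),\ \|w\|\le1}\|A_j^Tw\|,\qquad\beta_j(t)=\max_{w\in W_t(J(j)),\ \|w\|\le1}\|A_j^Tw\|.$$

**Lemma 4.2.** *If $k\ge2$ and $\beta_i(t)\le\delta_0$ for all $i\ge k$, then $\alpha_j(t)\le\delta$ for all $j\ge k+h$.*

*Proof.* Let $w=c+\sum_iA_i\varphi_i$, where $c\in\mathcal C_t$, $\varphi_j=0$ and $\|w\|\le1$. The last $M$ coordinates of $w$ are $\omega(\varphi_1,\dots,\varphi_L)$. Hence

$$b_i:=\max_{i'\ge i}\|\varphi_{i'}\|\le\omega^{-1}=2^h.$$

For $i\ge k$, the vector $w-\sum_{i'\in J(i)}A_{i'}\varphi_{i'}$ belongs to $W_t(J(i))$ and has norm at most $1+2b_{i-1}$. The hypothesis and (4.3) give

$$\|A_i^Tw-\varphi_i\|\le\delta_0(1+4b_{i-1}). \tag{4.4}$$

Since $\|A_i^Tw\|\le1+\delta_0$ and the sequence $b_i$ is nonincreasing, we get $b_i\le2+b_{i-1}/2$ for $i\ge k$. Iterating gives $b_{k+h-1}\le5$. Now (4.4) with $i=j$ gives $\|A_j^Tw\|\le21\delta_0\le\delta$. □

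**Lemma 4.3.** *Let $2\le j\le L$. Then $\mathbb P(\beta_j(0)>\delta_0)\le N^{-3}$. Moreover, for $1\le t\le m+1$, the event*

$$E_{j,t}=\big\{\alpha_i(t-1)\le\delta\text{ for all }i\in J(j),\ \ \beta_j(t)>\delta_0\big\}$$

*satisfies $\mathbb P(\mathcal G\cap E_{j,t})\le N^{-3}$.*

*Proof.* Define an experiment $\mathbb P_0$ with the same random path. Remove the segments in $J(j)$ from the sum defining $X$, and replace their entries of $z$ by independent $N(1,\sigma^2)$ variables. For the other segments keep the definition $z_i=\langle\tilde a_i,X\rangle$. Run the same procedure.

In this experiment, $W_t(J(j))$ is independent of $(U_{j-1},U_j)$, and hence of segment $j$. Its vectors vanish in the extra coordinates belonging to that segment. Their first $N$ coordinates span a space of dimension at most $M+m+1\le2M$. Apply (3.1) to this space and to each of the $2\ell$ vertices of segment $j$. Except with probability $2\ell N^{-8}$,

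$$\beta_j(t)\le\sqrt{2\ell}\cdot2(2q)^{d/2}\sqrt{2M/N}=O(\lambda^{-7})<\delta_0. \tag{4.5}$$

For $t=0$, the quantity $\beta_j(0)$ depends only on the path, so this proves the first claim.

For $t\ge1$, condition on a path in $\mathcal G$. Let $A$ collect the $k$ columns of the segments in $J(j)$, so that $4\ell\le k\le6\ell$. Let $b$ be the sum of the other $\tilde a_i$. The hypotheses of Lemma 4.1 follow from (4.3), (3.2) and $k\delta/\sigma=O(1/\lambda)$.

In that lemma, use the procedure that first measures the other $\tilde a_i$, thereby obtaining the rest of $z$, and then makes our first $t-1$ measurements. Its observations determine $E_{j,t}$. Its measured span is $W_{t-1}(J(j))$, which lies in $W_{t-1}(\{i\})$ for every $i\in J(j)$. So (4.1) holds on $E_{j,t}$. Apply the lemma and average over paths. By Jensen's inequality and (4.5),

$$\mathbb P(\mathcal G\cap E_{j,t})\le5\sqrt{2\ell N^{-8}}+\exp(-2\ell)\le N^{-3}.\qquad\square$$

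**Lemma 4.4.** *We have $\mathbb P(\hat v=v_M)=o(1)$, uniformly over all procedures.*

*Proof.* Lemma 4.3 concerns at most $N^2$ events. With probability $1-o(1)$, the event $\mathcal G$ holds and none of them occurs. We claim that then

$$\alpha_j(t)\le\delta\qquad\text{for all }j\ge k_t:=1+(t+1)(h+1),\quad 0\le t\le m+1.$$

For $t=0$, apply Lemma 4.2 with $k=2$. If the claim holds at $t-1$, the absence of the events $E_{j,t}$ gives $\beta_j(t)\le\delta_0$ for all $j\ge k_{t-1}+1$. Lemma 4.2 then gives the claim at $t$.

Our choice of $m$ ensures $k_{m+1}\le L$, so $\alpha_L(m+1)\le\delta$. If $\hat v=v_M$, however, then $\mathcal C_{m+1}$ contains the unit vector $(a(v_M),0)$, whose inner product with $\tilde a_M$ is $1$. This is a contradiction. □

### 4.2 A lower bound under the Łojasiewicz property

**Theorem 4.1.** *Let $d\ge4$ be even. There is a constant $C$ such that, for all large $n$ and $\gamma=n^{-C}$, there is a distribution on pairs $(f,x_0)$ with the following properties.*

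(a) *Almost surely, $f$ is a form of degree $d$ with $|f|\le1$ on $\mathcal S^{n-1}$, $f(x_0)\le-\gamma$, and (1.3) holds.*

(b) *Every randomized algorithm that receives $x_0$ and makes at most $n^d/(\log n)^{3d+20}$ measurements has probability $o(1)$ of returning a point $x\in\mathcal S^{n-1}$ with*

$$f(x)\le0,\qquad\|\operatorname{grad}f(x)\|\le\gamma. \tag{4.6}$$

*In particular, it has probability $o(1)$ of returning a $\gamma$-solution, or a point with $f(x)\le\min_{\mathcal S^{n-1}}f+\gamma^2/(2d^2)$. The bounds $o(1)$ are uniform over algorithms.*

*Proof.* Apply the maps of Theorem 2.1 to (3.4), and take $x_0=x_0(v_1)$. The form $f$ is a fixed affine function of $(Y,z)$. Given $z$, a measurement of $f$ can therefore be simulated by one measurement of $Y$. By (2.1),

$$m=\Omega(N/\lambda^{d+19})=\Omega\big(n^d/(\log n)^{3d+19}\big),$$

which exceeds the budget in (b).

Fix the random numbers of the algorithm. Extend its rules, within the same budget, to answers that no valid instance produces. Simulate it and name the vertex $\hat v(x)$. On the event of Lemma 3.3, condition (4.6) implies $\hat v(x)=v_M$. By Lemma 4.4 this has probability $o(1)$. Conditioning the distribution on the event of Lemma 3.3 preserves this conclusion and gives (a).

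Every $\gamma$-solution satisfies (4.6). On a great circle, $f$ is a trigonometric polynomial of degree at most $d$ bounded by $1$. Its second derivative is therefore bounded by $d^2$, by Bernstein's inequality for trigonometric polynomials. Hence

$$\|\operatorname{grad}f(x)\|^2\le2d^2\big(f(x)-\min f\big).$$

Since $\min f\le-\gamma$, the last criterion in the theorem also implies (4.6). □

### 4.3 All degrees and all orders of derivatives

**Theorem 4.2.** *For every $d\ge3$ there is a constant $C$ such that the following holds for all large $n$ and all $\varepsilon\le n^{-C}$. Suppose that a randomized algorithm returns an $\varepsilon$-solution with probability at least $1/2$, for every starting point and every form of degree $d$ with $|f|\le1$ on $\mathcal S^{n-1}$. Then in the worst case it makes more than $n^d/(\log n)^{6d+20}$ measurements.*

*Proof.* For even $d$, apply Theorem 4.1. Let $d$ be odd, and let $k$ be the largest integer with $k(k+1)/2\le n$. Then $\sqrt n\le k\le n$. Draw $(\tilde f,u_0)$ from Theorem 4.1 in degree $2d$ and dimension $k$, with its parameter $\gamma$.

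Let $T$ be the symmetric tensor of $\tilde f$. For symmetric $k\times k$ matrices $Z$, put $G(Z)=\langle T,Z^{\otimes d}\rangle$, so that $G(uu^T)=\tilde f(u)$. By polarization, the entries of $T$ are $O(1)$. Hence $G$ and its first two derivatives are bounded on the Frobenius unit ball by a fixed $B=n^{O(1)}$ with $B\ge1$.

Identify $\mathbb R^n$ isometrically with the set of pairs $x=(Z,x')$, where $x'$ holds any spare coordinates. Define

$$f(x)=\tfrac12\big(-\|x\|^{d-3}\operatorname{tr}Z^3+\kappa G(Z)\big),\qquad x_0=(u_0u_0^T,0),\qquad\kappa=\frac{\gamma^2}{256B^3}.$$

This is a form of degree $d$, bounded by $1$ on the sphere. A measurement of $f$ can be simulated by one measurement of $\tilde f$.

Let $x$ be an $\varepsilon$-solution with $\varepsilon\le\kappa\gamma/8$. From $f(x)\le f(x_0)$ we get

$$0\le1-\operatorname{tr}Z^3\le\kappa\big(\tilde f(u_0)-G(Z)\big)\le2\kappa B.$$

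Thus $G(Z)\le-\gamma$, and the largest eigenvalue of $Z$ is at least $\operatorname{tr}Z^3\ge1-2\kappa B$. A corresponding unit eigenvector $u$ satisfies

$$\|Z-uu^T\|_F\le2\sqrt{\kappa B}=\gamma/(8B).$$

In particular, $\tilde f(u)\le0$.

For a unit vector $s\perp u$, put $W=su^T-us^T$. The curve $(\exp(tW)Z\exp(-tW),x')$ stays on the sphere, preserves $\operatorname{tr}Z^3$ and has speed at most $2$. Therefore

$$|\langle\nabla G(Z),WZ-ZW\rangle|\le4\varepsilon/\kappa\le\gamma/2.$$

Replacing $Z$ by $uu^T$ changes this inner product by at most $4B\|Z-uu^T\|_F\le\gamma/2$, and turns it into $\langle\nabla\tilde f(u),s\rangle$. So $u$ satisfies (4.6) for $\tilde f$. By Theorem 4.1, finding such a point with probability $1/2$ takes more than

$$k^{2d}/(\log k)^{6d+20}\ge n^d/(\log n)^{6d+20}$$

measurements. □

**Corollary 4.1.** *Fix $d\ge3$ and $0\le k<d$, and let $n$ and $\varepsilon$ be as in Theorem 4.2. Suppose that an oracle returns all derivatives of $f$ of order at most $k$ at a chosen point of the sphere. Then the least worst-case number of calls needed to find an $\varepsilon$-solution with probability $1/2$ lies between*

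$$\Omega\Big(\frac{n^{d-k}}{(\log n)^{6d+20}}\Big)\qquad\text{and}\qquad\binom{n+d-k-1}{d-k}=O(n^{d-k}).$$

*Proof.* A call consists of $O(n^k)$ measurements, so Theorem 4.2 gives the lower bound. Evaluations at points of the sphere span the dual of the space of forms of degree $d-k$. Choose points whose evaluations form a basis. Calls at these points determine every $k$-th partial derivative of $f$, and hence determine $f$ by Euler's identity. The algorithm can then return a global minimizer. □

## 5 Conclusions

For forms of fixed degree $d\ge3$ and sufficiently small inverse polynomial accuracy, full interpolation is a worst-case optimal way to find an $\varepsilon$-solution, up to logarithmic factors. Derivatives help only by returning more numbers per call. For even degree, the Łojasiewicz inequality (1.3) does not change this conclusion. A guarantee of savings like those observed in [8] must therefore rely on moderate accuracy, better conditioning or further structure in the objective.

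The proof uses the level condition in (1.2), so it gives no bound for finding an arbitrary Z-eigenvector, and it does not cover special classes such as hypergraph Laplacians. We have not established (1.3) for odd degree, or optimized the exponents of the accuracy and the logarithm. Gradient descent shows that the accuracy exponent must be at least $(d-1)/2$. Its smallest possible value remains open.
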